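# A polynomial time network simplex algorithm for equilibrium flows with nonlinear frictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the equilibrium flow problem, a unit bought at price $z$ at the tail of an arc breaks even at price $g(z)$ at its head, where $g$ is an increasing bijection that depends on the arc. The case $g(z)=z+c$ is the minimum cost flow problem. Other choices model tariffs, taxes and income effects, and the problem then comes with no objective function. We show that it can still be solved by polynomially many primal network simplex pivots. Each pivot sends flow around a cycle that is profitable at the prices the algorithm is currently quoting. For piecewise linear functions with $B$-bit rational coefficients, on a feasible network with $n$ nodes, $m$ arcs and finite capacities, our algorithm finds an exact equilibrium in $O(n^4mB^2)$ pivots and in polynomial time. The pivot bound does not depend on supplies or capacities. For affine functions, the number of arithmetic operations can also be made independent of the costs. We further show that, for arbitrary increasing bijections, every vertex of a non-degenerate network polytope is within $4nm+2m$ profitable pivots of an equilibrium.

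*Keywords:* Equilibrium flows; Network simplex; Polynomial time; Premultipliers; Imperfectly transferable utility

## 1. Introduction

The optimality conditions for minimum cost flows describe a market: each node has a price, and no arc with spare capacity offers a profit. This reading goes back at least to Samuelson [1]. It depends on shipping charges being additive. If an arc carries an ad valorem tariff, or if the traders at its two ends value money nonlinearly, the equilibrium conditions still make sense, but they are no longer the optimality conditions of a linear program. Galichon, Samuelson and Vernet [2] call the resulting model the equilibrium flow problem and study the existence of solutions. It contains the matching markets of Crawford and Knoer [3] and of Demange and Gale [4].

For additive charges, Orlin [5] gave the first polynomial time primal network simplex algorithm. It relaxes the simplex multipliers to "premultipliers", lets the root of the tree move, and applies the cost scaling of Goldberg and Tarjan [6]. In this paper we show that the network simplex method remains polynomial without additivity. For piecewise linear frictions with $B$-bit coefficients we need $O(n^4mB^2)$ pivots. The rule learns about supplies and capacities only by seeing which arc leaves the basis.

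The published exact algorithms that we know for this problem are not known to be polynomial, even for unit supplies. Alkan [7] gave a finite method for piecewise linear matching markets. Alaei, Jain and Malekian [8] gave an inductive characterization of the extreme equilibria, and a recent exact procedure of Aziz [9, Appendix E] takes factorial time. Arunachaleswaran, Barman and Rathi [10] gave an approximation scheme, as well as exact polynomial algorithms for a fixed number of agents or of slopes. They showed that the exact problem lies in PPAD ∩ PLS and that its solution set can be non-convex, and they left its complexity open. For affine frictions and general supplies, Galichon and Jacquet [11] reduced the bipartite problem to a bimatrix game.

Cost scaling does not carry over to this setting. It rests on the fact that $\varepsilon$-optimal prices are within $n\varepsilon$ of optimal ones. With frictions an error can be multiplied at every arc, so it can grow exponentially along a path.

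We replace the common tolerance $\varepsilon$ by a separate, irregular grid at each node. A variant of Orlin's premultiplier algorithm solves the problem up to the resolution of any such grids. Most of the grid cells in which it ends may be far from the true prices. We prove, however, that unless all of them are accurate, at least one is wide and lies next to the true price of its node. We cannot tell which one, so we bisect them all. This can happen only polynomially often. The accounting resembles that of Clarkson [12], where each round helps one unknown member of the optimal basis.

Premultipliers, the moving root and Lemma 2 below are due to Orlin [5]. The adaptive grids and their analysis are the contribution of this paper.

### 1.1. Notations and definitions

Let $G=(N,A)$ be a connected network with $n\ge2$ nodes and $m$ arcs. Arc $(i,j)$ has finite bounds $l_{ij}<u_{ij}$, and node $i$ has supply $b(i)$. A flow $x$ is *feasible* if

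$$\sum_j x_{ij}-\sum_j x_{ji}=b(i)\quad(i\in N),\qquad l_{ij}\le x_{ij}\le u_{ij}\quad((i,j)\in A).\tag{1}$$

We assume that a feasible flow exists. Parallel arcs are permitted, although our notation does not distinguish them.

Each arc $(i,j)$ has a *friction* $g_{ij}$, an increasing bijection of $\mathbb R$. Such a function is continuous, and we put $g_{ij}(\pm\infty)=\pm\infty$. Let $\bar A$ consist of the arcs of $A$ and their reversals. The reversal of $(i,j)$ has friction $g_{ij}^{-1}$ and carries flow $-x_{ij}$. The *residual network* $G(x)$ consists of the arcs of $\bar A$ on which the flow can be increased.

Given prices $p\in\mathbb R^N$, an arc $(i,j)\in\bar A$ is *profitable* if $p_j>g_{ij}(p_i)$ and *tight* if $p_j=g_{ij}(p_i)$. An *equilibrium* is a pair $(x,p)$ in which $x$ is feasible, $p_1=0$, and no arc of $G(x)$ is profitable. For $g_{ij}(z)=z+c_{ij}$, this says that $x$ is a minimum cost flow.

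We call the frictions *$B$-bit piecewise linear* if each is given as a finite list of affine pieces whose slopes and intercepts are ratios of $B$-bit integers. Logarithms are to base 2.

### 1.2. Overview of the paper

Section 2 treats degeneracy and defines the pivots that we allow. Section 3 gives the sweep algorithm, which solves the problem up to the resolution of given grids. Section 4 shows how to choose the grids and proves the polynomial bounds. Section 5 shows that $O(nm)$ pivots always suffice.

Our concern is the worst case, and we have not tried to optimize the exponents. We do not obtain a strongly polynomial running time, since all of our time bounds depend on the slopes of the frictions.

## 2. The network simplex algorithm with frictions

A *basic* feasible flow has a spanning tree $T$ outside which every arc is at one of its bounds. The *tree prices* are obtained by setting $p_1=0$ and making every arc of $T$ tight.

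**Non-degeneracy assumption.** In every basic feasible flow, each tree arc lies strictly between its bounds.

Under this assumption both orientations of each tree arc are residual. A basic flow is therefore part of an equilibrium if and only if no residual arc is profitable at its tree prices.

The assumption can be arranged by the usual perturbation [13], together with artificial arcs. Put

$$\theta_0=0,\qquad \theta_{r+1}=\min\Big(\theta_r,\ \min_{a\in\bar A}g_a^{-1}(\theta_r)\Big)-1,\qquad M=-\theta_n .$$

For each $j\ne1$, add an arc $(j,1)$ with bounds 0 and 1 and friction $z\mapsto z+M$, and increase $b(j)$ by a symbolic infinitesimal $\eta$. Decrease $b(1)$ by $(n-1)\eta$.

**Lemma 1.** *The perturbed problem is feasible and non-degenerate. Let $(x^\eta,p)$ be a basic equilibrium of it, and let $x$ be obtained by setting $\eta=0$. Then $x$ uses no artificial arc, and $(x,p)$ is an equilibrium of the original problem. Moreover, $p\le p'$ for every equilibrium $(x',p')$ of the original problem in which all prices are at least $-M$.*

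**Proof.** Sending $\eta$ along each artificial arc turns a feasible flow of the original problem into one of the perturbed problem. In a basic flow, each tree arc carries a constant plus a non-zero multiple of $\eta$, so it is not at a bound.

Since $G(x)\subseteq G(x^\eta)$, no arc of $G(x)$ is profitable. Suppose that $x$ uses an artificial arc $(j,1)$. Its reversal is then residual, so $p_j\le\theta_n$. One of the $n$ open intervals $(\theta_{r+1},\theta_r)$, $0\le r<n$, contains no price. For this $r$, the set $S=\{i:p_i\le\theta_{r+1}\}$ contains $j$ but not 1.

Every original arc or reversal $(i,k)$ leaving $S$ has $g_{ik}(p_i)<\theta_r\le p_k$, so it is not residual. The original arcs thus carry the largest possible net flow out of $S$. This is at least $\sum_{i\in S}b(i)$, because the original problem is feasible. The artificial arcs carry a further positive amount out of $S$, contradicting (1).

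For the last statement, note that $(x',p')$ remains an equilibrium when the artificial arcs are added with zero flow. Suppose that $S=\{i:p_i>p'_i\}$ is non-empty. Since $1\notin S$, the net flow out of $S$ is larger in $x^\eta$ than in $x'$. Some arc $(i,k)$ leaving $S$ therefore lies in $G(x')$ and has its reversal in $G(x^\eta)$. Then $p'_k\le g_{ik}(p'_i)<g_{ik}(p_i)\le p_k$, contradicting $k\notin S$. □

We make the non-degeneracy assumption from now on, except where we say otherwise.

**Definition 1.** Let $x$ and $x^*$ be feasible flows. An arc is *connecting* if it lies in $G(x)$ and its reversal lies in $G(x^*)$.

If $(x^*,p^*)$ is an equilibrium, every connecting arc $(i,j)$ satisfies

$$g_{ij}(p^*_i)\le p^*_j.\tag{2}$$

**Lemma 2** (cf. [5, Lemma 8]). *If $x$ is basic, then there is a directed path of connecting arcs from any node to any other node.*

**Proof.** It suffices to find a connecting arc leaving each non-empty proper subset $S$ of $N$. If some arc of $\bar A$ leaving $S$ carries more flow in $x^*$ than in $x$, it is connecting. Otherwise the two flows agree on the cut, because their net flows out of $S$ are equal. Any tree arc of $x$ in the cut, oriented out of $S$, is then connecting. □

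A residual non-tree arc $(k,l)$ and the tree path from $l$ to $k$ form a *basic cycle*. A *pivot* sends as much flow as possible around this cycle, adds $(k,l)$ to the tree, and removes the arc that has become saturated.

**Definition 2.** A pivot is *profitable* if there are prices at which the entering arc is profitable and every other arc of the basic cycle is tight or profitable.

For minimum cost flows, the profitable pivots are exactly those that decrease the cost. With general frictions, a cycle can be profitable at one price level and unprofitable at another. Our algorithms maintain the prices that witness Definition 2. We do not claim that the entering arc is also profitable at the tree prices, which are normalized at node 1.

## 3. The sweep algorithm

In this section each node $j$ has a fixed non-empty finite set $D_j\subset\mathbb R$ of *marks*, and $0\in D_1$. We let $K=\max_j|D_j|$. The algorithm starts with high prices and lowers them until the price of node 1 is zero.

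**Definition 3.** Let $T(v)$ be the tree $T$ with all arcs directed towards a root $v$. A price vector $\pi$ is a vector of *premultipliers* if each arc of $T(v)$ is tight or profitable. A node is *eligible* if its path to $v$ consists of tight arcs.

The root may be moved to any eligible node without destroying the premultiplier property, since only tight arcs are reversed.

**Definition 4.** Let $\pi_j^-$ be the largest mark of $j$ that is at most $\pi_j$, and let $\pi_j^+$ be the smallest mark of $j$ that exceeds $\pi_j$. If there is no such mark, the value is $-\infty$ or $+\infty$, respectively. The closed interval between $\pi_j^-$ and $\pi_j^+$ is the *cell* of $j$.

**Definition 5.** An arc $(k,l)\in G(x)$ is *admissible* if $k$ is eligible and $g_{kl}(\pi_k)<\pi_l^-$.

An admissible arc is profitable. It is not a tree arc, because a tree arc directed out of an eligible node is either tight or the reversal of an arc of $T(v)$.

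```
procedure sweep(x, D);
begin
  let T be the tree of x, and let v := 1;
  choose π so that all arcs of T are tight and π_j > max D_j for all j;
  while π_1 > 0 do
    if there is an admissible arc (k,l) then
    begin
      make k the root, and pivot on (k,l);
      let (r,s) be the arc of the basic cycle that is saturated;
      make r the root;
    end
    else lower-prices;
end;

procedure lower-prices;
begin
  let S be the set of eligible nodes;
  decrease the prices in S continuously, keeping the tree arcs
  within S tight, until a node of S arrives at a mark below its
  starting price or an arc of T(v) entering S becomes tight;
end;
```

Along tight tree arcs, every price is an increasing bijective function of the root price. The initial vector $\pi$ therefore exists. For the same reason *lower-prices* stops: either some tree arc enters $S$ and eventually becomes tight, or $S=N$ and node 1 would eventually reach 0.

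To find the stopping point, pass the first stopping value of each node of $S$ towards the root, keeping the maximum at each node, and then recompute the prices outwards. This takes $O(n)$ evaluations of frictions and their inverses. The initial prices are found in the same way. An admissible arc is found with $O(m)$ evaluations.

**Lemma 3.** *The sweep maintains premultipliers, and each arc along which it sends flow is tight or profitable at that time. In particular, all of its pivots are profitable.*

**Proof.** In *lower-prices*, tree arcs within $S$ stay tight and those outside $S$ are unaffected. Each remaining arc of $T(v)$ enters $S$, and the procedure stops no later than the moment at which that arc becomes tight.

In a pivot, the basic cycle consists of the profitable arc $(k,l)$ and a directed path of $T(k)$. The new tree, rooted at $r$, is $T(k)+(k,l)-(r,s)$, with no arc reversed. □

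**Lemma 4.** *Throughout the sweep,*

$$\pi_j^-\le g_{ij}(\pi_i^+)\qquad\text{for all }(i,j)\in G(x).\tag{3}$$

**Proof.** Initially every $\pi_i^+$ is infinite.

By non-degeneracy, the only arc that a pivot on $(k,l)$ adds to $G(x)$ is $(l,k)$. This arc has $\pi_k<g_{lk}(\pi_l)$, so it satisfies (3).

Now consider a call of *lower-prices*. The left side of (3) cannot increase, and the right side is unchanged if $i\notin S$. If $i\in S$, then before the call $\pi_j^-\le g_{ij}(\pi_i)$, since no arc was admissible. No mark of $i$ lies strictly between its new and old prices. The new value of $\pi_i^+$ is thus at least the old value of $\pi_i$, and (3) follows. □

**Lemma 5.** *The sweep performs at most $2mK$ pivots and at most $(2m+n)K$ calls of lower-prices.*

**Proof.** Suppose that $(k,l)$ enters when the premultipliers are $\pi$, and let $\mu=\pi_l^-$. Then $\mu$ is a mark, and $g_{kl}(\pi_k)<\mu$. Before $(k,l)$ can enter again, some pivot must send flow along $(l,k)$. Let $\pi'$ be the premultipliers at that pivot. By Lemma 3, and because prices never rise,

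$$\pi'_l\le g_{kl}(\pi'_k)\le g_{kl}(\pi_k)<\mu .$$

Successive entries of $(k,l)$ therefore have strictly decreasing marks $\mu$. Each of the $2m$ arcs of $\bar A$ enters at most $K$ times.

At most $nK$ calls of *lower-prices* end with a node arriving at a mark. Every other call makes a tree arc tight. The two ends of a tight tree arc are both eligible or both ineligible, so the arc stays tight as long as it stays in the tree. All tree arcs are tight at the start. Hence there are no more of these calls than there are pivots. □

**Theorem 1.** *Let the problem be non-degenerate, with arbitrary frictions. From any basic feasible flow, the sweep ends after at most $2mK$ profitable pivots with a basic flow $x$ and prices $\pi$ that satisfy $\pi_1=0$ and (3). Moreover, a basic equilibrium exists, and all equilibria have the same prices.*

**Proof.** The first statement follows from Lemmas 3–5. The price of node 1 cannot skip 0, because 0 is a mark.

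For $q=1,2,\dots$, run the sweep with the multiples of $1/q$ in $[-q,q]$ as marks. Pass to a subsequence on which the final basic flow $x$ is constant and $\pi$ converges to some $p\in[-\infty,\infty]^N$. Then $\pi^-$ and $\pi^+$ also converge to $p$. By (3), $p_j\le g_{ij}(p_i)$ on $G(x)$. Equality holds on the tree and $p_1=0$, so $p$ is finite. Thus $(x,p)$ is an equilibrium.

Let $(x^*,p^*)$ be another equilibrium, and let $(i,j)$ be a connecting arc. By (2), $p_i\le p_i^*$ implies $p_j\le p_j^*$, and $p_j\ge p_j^*$ implies $p_i\ge p_i^*$. Following the paths of Lemma 2 from node 1 and to node 1 gives $p=p^*$. □

From now on $(x^*,p^*)$ denotes a fixed basic equilibrium.

## 4. The bisection algorithm

A uniform grid fine enough to determine $p^*$ has exponentially many marks. In this section we build polynomially many marks by repeated sweeps.

We assume that all frictions and their inverses are $\Lambda$-Lipschitz, where $\Lambda\ge1$. We also use a number $R\ge1$ with $|p_j^*|\le R$ for all $j$. Since $p^*$ is a vector of tree prices, one may take $R=1+n\Lambda^n\max_{a\in\bar A}|g_a(0)|$.

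```
algorithm bisection;
begin
  let x be a basic feasible flow;
  D_j := {−2R, 0, 2R} for each node j;
  while some arc of G(x) is profitable at the tree prices do
  begin
    sweep(x, D);
    for each node j whose final cell is bounded,
      add the midpoint of that cell to D_j;
  end;
end;
```

Each sweep starts from the basic flow at which the preceding one ended. The whole run is thus a single sequence of profitable pivots. Marks are never removed, and each sweep adds at most one mark per node.

For the analysis, fix $\varepsilon\in(0,1]$ and put

$$\delta=\varepsilon/(2\Lambda)^n,\qquad L(\varepsilon)=\lceil\log(2R/\delta)\rceil=\lceil n\log(2\Lambda)+\log(2R/\varepsilon)\rceil .$$

**Definition 6.** A bounded cell of node $j$ is *critical* if its length exceeds both $\delta$ and its distance from $p_j^*$.

The algorithm cannot recognize critical cells. The next two lemmas show that it does not need to.

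**Lemma 6.** *If a sweep ends with no critical cell, then for every $j$ the final cell of $j$ is contained in $[p_j^*-\varepsilon,\ p_j^*+\varepsilon]$.*

**Proof.** We first show that, for $\delta\le h<R$ and every node $j$,

$$\pi_j^-\le p_j^*+h\quad\Longrightarrow\quad\pi_j^+\le p_j^*+2h,\tag{4a}$$

$$\pi_j^+\ge p_j^*-h\quad\Longrightarrow\quad\pi_j^-\ge p_j^*-2h.\tag{4b}$$

In (4a) we may suppose that $\pi_j^+>p_j^*$. Then $\pi_j^+>-2R$ and $\pi_j^-<2R$, so the cell is bounded. Its distance from $p_j^*$ is at most $h$. Since it is not critical, its length is at most $\max(\delta,h)=h$. This proves (4a), and the proof of (4b) is symmetric.

We have $\pi_1^-=0=p_1^*$, so (4a) gives $\pi_1^+\le p_1^*+2\delta$. Let $(i,j)$ be a connecting arc, and suppose that $\pi_i^+\le p_i^*+e$, where $e\ge\delta$ and $\Lambda e<R$. By (3) and (2),

$$\pi_j^-\le g_{ij}(p_i^*+e)\le g_{ij}(p_i^*)+\Lambda e\le p_j^*+\Lambda e .$$

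Now (4a) gives $\pi_j^+\le p_j^*+2\Lambda e$. By Lemma 2, each node is reached from node 1 by at most $n-1$ connecting arcs. Therefore

$$\pi_j^+\le p_j^*+2\delta(2\Lambda)^{n-1}\le p_j^*+\varepsilon .$$

Every value of $h$ used along the way is at most $\varepsilon/2<R$, as required.

For the lower bounds, start from $\pi_1^-\ge p_1^*-2\delta$ and work backwards along connecting paths that end at node 1. If $(i,j)$ is connecting and $\pi_j^-\ge p_j^*-e$, then (3) and (2) give $g_{ij}(\pi_i^+)\ge g_{ij}(p_i^*)-e$. Since $g_{ij}^{-1}$ is $\Lambda$-Lipschitz, $\pi_i^+\ge p_i^*-\Lambda e$. By (4b), $\pi_i^-\ge p_i^*-2\Lambda e$. The same induction completes the proof. □

**Lemma 7.** *At most $3nL(\varepsilon)$ sweeps end with a critical cell.*

**Proof.** Each bounded cell arises from $[-2R,0]$ or $[0,2R]$ by repeated halving. At most $L(\varepsilon)$ of the possible lengths exceed $\delta$. For each such length $w$, at most three of the possible cells are at distance less than $w$ from $p_j^*$. Each node thus has at most $3L(\varepsilon)$ possible critical cells. When a sweep ends in one of them, that cell is bisected and never occurs again. □

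Define the *gap* $\gamma$ to be the minimum of 1 and the numbers $p_j^*-g_{ij}(p_i^*)$, taken over the arcs of $\bar A$ that are profitable at $p^*$.

**Lemma 8.** *Let $\varepsilon=\gamma/(4\Lambda)$. If a sweep ends with the flow $x$ and with no critical cell, then $(x,p^*)$ is an equilibrium and the algorithm stops.*

**Proof.** For $(i,j)\in G(x)$, Lemma 6 and (3) give

$$p_j^*-\varepsilon\le g_{ij}(p_i^*+\varepsilon)\le g_{ij}(p_i^*)+\Lambda\varepsilon .$$

Hence $p_j^*-g_{ij}(p_i^*)<\gamma$, and the arc is not profitable at $p^*$. It follows that all tree arcs of $x$ are tight at $p^*$, so $p^*$ is the vector of tree prices. □

**Theorem 2.** *Let the problem be non-degenerate, and let the frictions and their inverses be $\Lambda$-Lipschitz.*

*(a) From any basic feasible flow, the bisection algorithm reaches an exact equilibrium in $O(n^2mL^2)$ profitable pivots, where $L=L(\gamma/(4\Lambda))$.*

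*(b) Let $0<\varepsilon\le1$ and $L=L(\varepsilon)$. If the algorithm has not stopped after $6nL+1$ sweeps, then the coordinatewise median of their final premultipliers is within $\varepsilon$ of $p^*$ in each coordinate.*

*In both cases the work is $O(n^2m^2L^2)$ arithmetic operations, comparisons, and evaluations of frictions and their inverses.*

**Proof.** For (a), Lemmas 7 and 8 bound the number of sweeps by $3nL+1$. For (b), Lemmas 6 and 7 show that more than half of the sweeps end within $\varepsilon$ of $p^*$.

In both cases there are $O(nL)$ sweeps, so $K=O(nL)$. By Lemma 5, each sweep has $O(mnL)$ pivots and calls of *lower-prices*. Each of these takes $O(m)$ operations. □

We can now prove our main result.

**Theorem 3.** *Consider a feasible, possibly degenerate, problem with rational supplies and bounds and with $B$-bit piecewise linear frictions. Applied to the perturbed problem of Section 2, the bisection algorithm finds an exact equilibrium in $O(n^4mB^2)$ profitable pivots and in polynomial time.*

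**Proof.** A first basic feasible flow is obtained from a maximum flow computation. The perturbed network has $O(m)$ arcs, and $M$ has $O(nB)$ bits. We may take $\Lambda=2^B$.

Each $p_j^*$ is the image of 0 under at most $n-1$ affine pieces or their inverses. At most one of them belongs to an artificial arc. Hence $p_j^*$ and each difference $p_j^*-g_{ij}(p_i^*)$ are rationals with $O(nB)$ bits. It follows that $\log(1/\gamma)=O(nB)$, and we may take $\log R=O(nB)$. Thus $L=O(nB)$, and Theorem 2(a) and Lemma 1 give the pivot bound and the equilibrium.

It remains to bound the sizes of the numbers. The flows are basic. The marks arise from polynomially many halvings. Each sweep computes its initial premultipliers afresh from the marks. A call of *lower-prices* obtains each new price by applying $O(n)$ affine pieces to a single mark or earlier price, so it increases the largest encoding length by at most a fixed polynomial amount. There are polynomially many calls. □

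For ad valorem tariffs we can also remove the dependence on the costs. We use the following theorem of Frank and Tardos [14]. Given $c\in\mathbb Q^d$ and a positive integer $H$, one can find an integer vector $\bar c$ such that

- $\|\bar c\|_\infty\le2^{4d^3}H^{d(d+2)}$, and
- $\operatorname{sign}(\bar c\cdot y)=\operatorname{sign}(c\cdot y)$ for all integer vectors $y$ with $\|y\|_1<H$.

This takes polynomial time, and the number of arithmetic operations is polynomial in $d$ and $\log H$.

**Corollary 1.** *Let $g_{ij}(z)=\beta_{ij}z+c_{ij}$, where each $\beta_{ij}>0$ is a ratio of $B$-bit integers and all other data are arbitrary rationals. An equilibrium of a feasible problem can be found in polynomial time with a number of arithmetic operations that is polynomial in $n$, $m$ and $B$ alone.*

**Proof.** Form the perturbed problem, and include the artificial costs in $c$. For any tree and any arc $(i,j)$, the quantity $p_j-g_{ij}(p_i)$ at the tree prices is a linear form in $c$. After clearing denominators, its coefficients are integers whose absolute values sum to $2^{O(nB)}$.

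Replace $c$ by $\bar c$, taking $H$ larger than this bound. The same basic flows are equilibria before and after the replacement. Apply Theorem 2(a) to the new frictions, for which $L$ is polynomial in $n$, $m$ and $B$. Then recompute the tree prices with the original costs. □

Our second application is to the market of Demange and Gale. Buyer $i$ wants at most one item and has utility $U_{ij}(z)$ for item $j$ at price $z$, and utility 0 for no item. In a *Walrasian equilibrium* prices are non-negative, unsold items have price 0, and each buyer receives an option of greatest utility.

**Corollary 2.** *If each $-U_{ij}$ is a $B$-bit piecewise linear friction, then the least Walrasian price vector and a supporting assignment can be found in polynomial time.*

**Proof.** Give each item supply 1 and each buyer supply $-1$, and let node 1 balance the total. Introduce arcs $(j,i)$ with friction $-U_{ij}$, and arcs $(j,1)$ and $(1,i)$ with the identity as friction. Give all arcs bounds 0 and 2, so that no upper bound is ever attained.

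The integral equilibria of this network are the Walrasian equilibria, with $-p_i$ equal to the utility of buyer $i$. In each of them $p_j\ge0$ and $p_i\ge\min(0,\min_j(-U_{ij}(0)))\ge-M$. Theorem 3 produces a basic, and hence integral, equilibrium. By Lemma 1 its prices are the least. □

Suppose that there are as many items as buyers and that $U_{ij}(0)\ge0$ for all $i$ and $j$. Unassigned buyers are then indifferent to the unsold items and can be matched to them arbitrarily. This gives an exact envy-free solution, with non-negative rents and utilities, of the rent division problem of [10].

## 5. Short pivot sequences on the network polytope

Most pivots of the bisection algorithm are spent on discovering where the marks should go. With well placed marks a single sweep suffices, and no Lipschitz condition is needed.

**Theorem 4.** *Let the problem be non-degenerate, with arbitrary frictions. From any basic feasible flow, an equilibrium can be reached in at most $4nm+2m$ profitable pivots. For rational data and piecewise linear frictions, such a sequence can be found in polynomial time.*

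**Proof.** By continuity, we can choose $\delta_{n-1}>0$ so small that

$$g_{ij}(p_i^*+\delta_{n-1})<p_j^*-\delta_{n-1}\tag{5}$$

for every arc that is profitable at $p^*$. For $r=n-2,\dots,0$, choose $0<\delta_r<\delta_{r+1}$ so small that every $(i,j)\in\bar A$ satisfies

$$g_{ij}(p_i^*+\delta_r)<g_{ij}(p_i^*)+\delta_{r+1},\qquad g_{ij}(p_i^*-\delta_{r+1})<g_{ij}(p_i^*)-\delta_r .\tag{6}$$

Give node $j$ the $2n+1$ marks $p_j^*$ and $p_j^*\pm\delta_r$, $0\le r<n$, and run one sweep. By Theorem 1 it performs at most $2m(2n+1)$ pivots. It ends with $\pi_1^-=0$ and $\pi_1^+=\delta_0$.

Let $(i,j)$ be a connecting arc for the final flow $x$, and let $r\le n-2$.

- Suppose that $\pi_i^+\le p_i^*+\delta_r$. Then (3), (6) and (2) give $\pi_j^-<p_j^*+\delta_{r+1}$. The right side is a mark, so $\pi_j^+\le p_j^*+\delta_{r+1}$.
- Suppose that $\pi_j^-\ge p_j^*-\delta_r$. Then the same inequalities give $\pi_i^+>p_i^*-\delta_{r+1}$, so $\pi_i^-\ge p_i^*-\delta_{r+1}$.

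By Lemma 2, the cell of every node $j$ lies within $\delta_{n-1}$ of $p_j^*$. Comparing (3) with (5), we see that no arc of $G(x)$ is profitable at $p^*$.

In the piecewise linear case, first compute $p^*$ by the bisection algorithm, which takes polynomial time as in the proof of Theorem 3. Then use $\delta_{n-1}=\gamma/(4\Lambda)$ and $\delta_r=\delta_{r+1}/(2\Lambda)$. □

For non-degenerate minimum cost flow problems with arbitrary real costs, Theorem 4 gives a cost-decreasing path of $O(nm)$ pivots to the optimum. The corresponding bound in [5] is $O(nm^2\log n)$.
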